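# Sign Changes along the Background Path of Composite Sparse-plus-Smooth Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the sparse component of a sparse-plus-smooth reconstruction reacts when only the weight of the smooth penalty is tuned. In particular, we ask how often a source reported as positive can later be reported as negative, or conversely.

For $N$ atoms and a Euclidean penalty on the second component, we prove that the worst-case total number of sign changes, over all operators and data, is $(1+o(1))\,\pi^{-2}N\log^2N$. The law extends to well-conditioned kernels and to bounded tuning ranges, and the upper bound has a version in general Banach and Hilbert spaces. The proof rests on a geometric characterization of the sequences of dual certificates that can occur.

The same path visits $\Theta(2^N)$ sign patterns in the worst case, against $(3^N+1)/2$ for the LASSO path. If the sparsity parameter is instead kept at a fixed fraction of its maximum value, the number of sign changes can be exponential.

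## 1 Introduction

### 1.1 Tuning a composite model

A composite reconstruction explains data $y\in\mathbb R^L$ by a sparse foreground $s_1$ in a Banach space $\mathcal B$ and a smooth background $s_2$ in a Hilbert space $\mathcal H$. It minimizes

$$\frac12\|y-\Phi_1s_1-\Phi_2s_2\|_2^2+\lambda_1\|s_1\|_{\mathcal B}+\frac{\lambda_2}{2}\|s_2\|_{\mathcal H}^2. \tag{1}$$

Jarret and Fageot [1] showed that this problem decouples, and they computed the value $\lambda_{1,\max}(\lambda_2)$ above which the foreground vanishes. They also tabulated reconstructions over both parameters and pointed out that the joint effect of the two remains unclear.

We fix $\lambda_1$ and let $\lambda_2$ vary. We call the resulting family of solutions the *background path*. Along it, the data and the foreground penalty are unchanged, and only the price of the background moves. Our question is the following.

> *How many times can the foreground reverse the signs of its sources along the background path?*

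### 1.2 From one-parameter to two-parameter paths

For the LASSO with $N$ atoms, Mairal and Yu [2] proved that the regularization path can visit $(3^N+1)/2$ sign patterns. This forces exponentially many sign changes. Earlier exponential examples for complementarity problems are due to Murty [3].

Composite models were studied in the continuum in [4]. The finite-dimensional version with a Euclidean penalty is known as lava [5] or multi-penalty regularization [6], and both references reduce it to a LASSO. Grasmair, Klock and Naumova [7] compute the tiling of the parameter plane by sign patterns. We know of no worst-case analysis in the direction of $\lambda_2$. Since the decoupled problem is a LASSO whose design depends on $\lambda_2$, one might expect this direction to be at least as unstable as the other.

Our tools come from two other areas. The first is an inequality for monotone operators that goes back to Crandall and Pazy [8]. It does not bound the length of a path, and Tikhonov paths of convex functions can indeed have infinite length [9].

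The second is the theory of orthogonal series. The factor $\log^2$ is that of the Rademacher–Menshov theorem, and logarithmic peaks underlie the classical examples for its sharpness [10]. That theorem has versions without orthogonality [11] and for the square variation [12]. The constant $1/\pi$ appears in the related norm of triangular truncation [13].

### 1.3 Contributions and outline

Our main result, Theorem 1, gives the worst-case number of sign changes with its exact leading constant. It rests on two further results. Theorem 2 shows that every sequence of certificates allowed by one simple inequality is produced by an actual least-squares problem. Theorem 3 derives sharp counting bounds from that inequality, in the general setting of [1].

Section 4 applies these bounds to off-the-grid deconvolution. Section 5 compares the background path with the LASSO path and with the scaling rule of [1]. The longer proofs are in the appendices. Logarithms are natural.

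## 2 Known Results on Composite and Single-Component Problems

### 2.1 Decoupling and dual certificates

We assume that $\mathcal B$ is the dual of a Banach space $\mathcal A$, that $\Phi_1\in\mathcal A^L$ and that $\Phi_2\in\mathcal H^L$. Let $\mathbf M_{\lambda_2}=\mathbf I+\Phi_2\Phi_2^*/\lambda_2$. The next statement combines the results of [1, Section 3] with Fermat's rule.

**Proposition 1.** *Problem (1) has minimizers, and they all share the same background $\hat s_2$ and residual $r=y-\Phi_1\hat s_1-\Phi_2\hat s_2$. With the certificate $\eta=\Phi_1^*r/\lambda_1$, minimizers are characterized by*

$$\|\eta\|_{\mathcal A}\le1,\qquad\langle\eta,\hat s_1\rangle=\|\hat s_1\|_{\mathcal B},\qquad\lambda_2\hat s_2=\Phi_2^*r. \tag{2}$$

*The foreground vanishes if and only if $\lambda_1\ge\lambda_{1,\max}(\lambda_2):=\|\Phi_1^*\mathbf M_{\lambda_2}^{-1}y\|_{\mathcal A}$.*

### 2.2 Grid-based problems and the LASSO

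A *grid-based problem* with $N$ atoms has $\mathcal B=(\mathbb R^N,\|\cdot\|_1)$ and $\mathcal H=\mathbb R^N$ with $\|s\|_{\mathcal H}^2=s^T\mathbf K^{-1}s$. Both components are measured by the same matrix $\mathbf A\in\mathbb R^{L\times N}$. After rescaling $\lambda_2$, a kernel matrix with condition number at most $\kappa$ satisfies $\mathbf I\preceq\mathbf K\preceq\kappa\mathbf I$. We write $\langle u,v\rangle_{\mathbf K}=u^T\mathbf Kv$. Conditions (2) become

$$\eta\in[-1,1]^N,\qquad \eta_i=\operatorname{sign}\hat s_{1,i}\ \text{ if }\hat s_{1,i}\neq0,\qquad\lambda_2\hat s_2=\lambda_1\mathbf K\eta. \tag{3}$$

We describe our examples by a positive definite matrix $\mathbf Q$ and a vector $b$, taking $\mathbf A=\mathbf Q^{-1/2}$ and $y=\mathbf Ab$. Then $(\hat s_1,\eta)$ is the unique pair such that

$$\hat s_1=b-\lambda_1(\mathbf Q+t\mathbf K)\eta,\qquad\eta\in\partial\|\cdot\|_1(\hat s_1),\qquad t=1/\lambda_2. \tag{4}$$

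These relations say that $\eta$ minimizes a strongly convex quadratic over the cube. Hence the pair depends continuously on $(\mathbf Q,b,\lambda_1,t)$. This includes $t=0$, which is the LASSO.

**Proposition 2** (Mairal and Yu [2]). *For every $N$, there is a LASSO problem with an invertible $N\times N$ design whose solution takes $(3^N+1)/2$ distinct sign patterns in $\{-1,0,1\}^N$ as its parameter varies.*

## 3 Sign Changes along the Background Path

Throughout, $\lambda_2$ runs over a range $[\lambda_2^-,\lambda_2^+]$ with $\log(\lambda_2^+/\lambda_2^-)\le T$. When the foreground is not unique, any minimizer may be chosen at each $\lambda_2$.

### 3.1 Main theorem

An atom has at least $k$ *sign changes* if its coefficient is nonzero, with alternating signs, at $k+1$ increasing values of $\lambda_2$. Let $S(N,\kappa,T)$ be the supremum of the total number of sign changes of all atoms. It is taken over all $L$, $\mathbf A$, $y$ and $\lambda_1$, all kernels with condition number at most $\kappa$, and all admissible ranges. We allow $T=\infty$.

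**Theorem 1.** *Let $\nu=\min(N,T)$. If $\nu\to\infty$ and $\log\kappa=o(\log\nu)$, then*

$$S(N,\kappa,T)=(1+o(1))\,\frac{\kappa N}{\pi^2}\log^2\nu.$$

*In particular, $S(N,1,\infty)\sim\pi^{-2}N\log^2N$.*

The proof is given in Appendix C. No incoherence or conditioning assumption is made on $\mathbf A$. The average number of sign changes per atom is unbounded, but it grows only like the square of $\log\log(\lambda_2^+/\lambda_2^-)$, until it saturates at $\kappa\pi^{-2}\log^2N$.

### 3.2 Characterization of the certificates

The following inequality is the Crandall–Pazy argument applied to (1).

**Proposition 3.** *Let $\lambda_2<\lambda_2'$. Denote the corresponding residuals by $r,r'$, and set $\zeta=\lambda_2\hat s_2$ and $\zeta'=\lambda_2'\hat s_2'$. Then*

$$\|\zeta'-\zeta\|_{\mathcal H}^2+\frac{2\lambda_2\lambda_2'}{\lambda_2+\lambda_2'}\|r'-r\|_2^2\le\frac{\lambda_2'-\lambda_2}{\lambda_2'+\lambda_2}\left(\|\zeta'\|_{\mathcal H}^2-\|\zeta\|_{\mathcal H}^2\right). \tag{5}$$

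*In particular, $\|\zeta\|_{\mathcal H}$ is nondecreasing in $\lambda_2$, and $\zeta$ and $r$ are continuous.*

*Proof.* By (2), $\langle r'-r,\Phi_1\hat s_1'-\Phi_1\hat s_1\rangle\ge0$. Substitute $\Phi_1\hat s_1=y-r-t\Phi_2\zeta$, where $t=1/\lambda_2$, and use $\zeta=\Phi_2^*r$. This gives

$$\|r'-r\|_2^2+\langle\zeta'-\zeta,\,t'\zeta'-t\zeta\rangle_{\mathcal H}\le0.$$

Now write $t'\zeta'-t\zeta=\frac{t+t'}2(\zeta'-\zeta)-\frac{t-t'}2(\zeta'+\zeta)$ and divide by $\frac{t+t'}2$. ∎

We call a sequence $z_1,\dots,z_n$ *outward* if

$$\langle z_k,z_j-z_k\rangle_{\mathbf K}>0\qquad\text{for all }j>k.$$

Twice this inner product equals $\|z_j\|_{\mathbf K}^2-\|z_k\|_{\mathbf K}^2-\|z_j-z_k\|_{\mathbf K}^2$. By (3) and (5), distinct certificates of a grid-based problem, listed by increasing $\lambda_2$, therefore form an outward sequence. Up to auxiliary atoms, there is no other constraint.

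**Theorem 2.** *Let $z_1,\dots,z_n\in[-1,1]^p$, $n\ge2$, be outward for a kernel $\mathbf K$. Choose $\gamma,\Gamma>0$ such that $\langle z_k,z_j-z_k\rangle_{\mathbf K}$ is at least $\gamma$ for $j>k$ and at least $-\Gamma$ for $j<k$.*

*There is a grid-based problem with $p+n$ atoms, kernel $\mathbf K\oplus\mathbf I_n$, invertible $\mathbf A$ and $\lambda_1=1$ with the following property. At $\lambda_2=(2+\Gamma/\gamma)^k$, the first $p$ coordinates of the certificate equal $z_k$, and an atom $i\le p$ has a nonzero coefficient exactly when $|z_{k,i}|=1$.*

The proof is given in Appendix A.

### 3.3 Counting bounds in general spaces

We return to arbitrary $\mathcal B$, $\mathcal H$, $\Phi_1$ and $\Phi_2$, and we fix elements $e_1,\dots,e_N\in\mathcal B$. Choose $\mu\in[0,\lambda_2^-]$ and $\beta>0$ such that

$$\sum_{i=1}^N\langle\Phi_1^*v,e_i\rangle^2\le\beta\left(\|\Phi_2^*v\|_{\mathcal H}^2+\mu\|v\|_2^2\right)\qquad\text{for all }v\in\mathbb R^L. \tag{6}$$

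Such a $\beta$ always exists when $\mu>0$. Let $E$ be any number with

$$E\ge\frac\beta{\lambda_1^2}\left(\|\zeta(\lambda_2^+)\|_{\mathcal H}^2+\mu\|r(\lambda_2^-)\|_2^2\right). \tag{7}$$

Set $u_i=\langle\eta,e_i\rangle$. We say that $u_i$ makes at least $k$ *passages* if it lies alternately in $[1,\infty)$ and $(-\infty,-1]$ at $k+1$ increasing values of $\lambda_2$.

**Theorem 3.** *Let $m=3+\min(E,T)$ and $\Lambda=\frac1\pi(\log m+2\log\log m+C_0)$, where $C_0$ is a suitable absolute constant.*

1. *The functions $u_1,\dots,u_N$ make at most $E\Lambda^2$ passages in total.*
2. *At most $E\Lambda^2$ indices $i$ satisfy $|u_i|\ge1$ somewhere in the range.*
3. *As $\min(E,T)\to\infty$, each bound is attained up to a factor $1+o(1)$ by a grid-based problem with $\mathbf K=\mathbf I$, the canonical basis $(e_i)$, $\beta=1$ and $\mu=0$.*

The first two statements are proved in Appendix B and the third in Appendix C.

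For a grid-based problem, one can take $E=\|\eta(\lambda_2^+)\|_{\mathbf K}^2$. One reconstruction then bounds the number of atoms that are selected for *some* smaller value of $\lambda_2$, independently of $N$ and $L$. The proof uses only (5), which holds for any convex penalty, so this also covers foregrounds constrained to be positive.

## 4 Application to Off-the-Grid Deconvolution

Let $\mathcal B$ be the space of Radon measures on $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $g_0(x-x')$ with positive Fourier coefficients, such as a periodized Gaussian. Both components are integrated against the same $L$ real trigonometric polynomials of degree at most $f_c\ge1$. This covers every band-limited point-spread function and every pixel layout.

Let $g_-$ and $g_+$ be the smallest and largest of the coefficients $\hat g_0(j)$ with $|j|\le f_c$, and let $\kappa=g_+/g_-$. Since spikes move with $\lambda_2$, we track signs on a partition of $\mathbb T$ into $4f_c$ equal arcs.

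**Corollary 1.** *No arc carries positive and negative foreground mass at the same time. Along the background path, the arcs change sign at most $9\kappa f_c\Lambda^2$ times in total, where $\Lambda$ is computed with $E=9\kappa f_c$.*

*Proof.* Let $x_i$ be the centers of the arcs and let $e_i=\frac32\delta_{x_i}$. If arc $i$ carries mass of sign $\pm$, then (2) gives a point $x$ of the arc with $\eta(x)=\pm1$ and $\eta'(x)=0$. We have $|x-x_i|\le1/(8f_c)$, and Bernstein's inequality gives $|\eta''|\le(2\pi f_c)^2$. Hence $\pm\eta(x_i)\ge1-\pi^2/32>2/3$, so that $\pm u_i>1$. This proves the first claim and shows that sign changes are passages.

For $P=\Phi_1^*v$, we have

$$\sum_iP(x_i)^2=4f_c\|P\|_{L^2}^2,\qquad g_-\|P\|_{L^2}^2\le\|\Phi_2^*v\|_{\mathcal H}^2\le g_+\|P\|_{L^2}^2.$$

Thus (6) holds with $\mu=0$ and $\beta=9f_c/g_-$. Since $\|\eta\|_\infty\le1$, we also have $\|\zeta\|_{\mathcal H}^2\le\lambda_1^2g_+$. Theorem 3 applies with $E=9\kappa f_c$. ∎

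**Remark 1.** The Gaussian point-spread function of [1] is not band-limited, and $\kappa$ is large for very smooth kernels. In these cases, (6) holds with $\mu=\lambda_2^-$ and $\beta=\|\mathbf M_{\mu}^{-1/2}\mathbf H\|^2/\mu$, where $\mathbf H$ has columns $\Phi_1e_i$. Our sharpness statements concern the worst case over operators and kernels. We do not claim them for a prescribed convolution model.

## 5 Comparison with Other Paths

In this section, all problems are grid-based with $\mathbf K=\mathbf I$, and $\lambda_2$ runs over $(0,\infty)$.

### 5.1 Compared to the LASSO path

An atom can enter and leave the support many times without changing sign. The background path can therefore still be exponentially long, but the base is smaller than in Proposition 2.

**Theorem 4.** *A background path with $N$ atoms visits at most $2^{N+4}$ sign patterns. For every $N$, some background path visits at least $2^{N-1}$.*

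The proof is given in Appendix D.

### 5.2 Compared to the scaling rule

The experiments of [1] set $\lambda_1=\alpha\lambda_{1,\max}(\lambda_2)$ for a fixed $\alpha\in(0,1)$. The sign stability of Theorem 1 is lost along these curves.

**Proposition 4.** *For every $\alpha\in(0,1)$ and $N\ge3$, some problem has at least $\frac12(3/2)^{N-2}-1$ sign changes along the curve $\lambda_1=\alpha\lambda_{1,\max}(\lambda_2)$.*

*Proof.* Let $(\mathbf Q,b)$ describe the LASSO of Proposition 2 with $p=N-2$ atoms. A path with $S$ sign changes splits into at most $S+1$ parts that each stay in one closed orthant, so it has at most $(S+1)2^p$ patterns. Hence there are finitely many parameters $\mu_k$ whose solutions $x_k=b-\mu_k\mathbf Q\eta_k$ exhibit at least $\frac12(3/2)^p-1$ sign changes.

We first move these parameters close to the threshold. Set

$$\mathbf Q'=\begin{pmatrix}\mathbf Q&Cb\\Cb^T&\rho\end{pmatrix},\qquad b'=\begin{pmatrix}Cb\\\rho\end{pmatrix},\qquad\theta_k=\frac{C\mu_k}{1+C\mu_k},$$

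with $C$ so large that all $\theta_k$ lie in $(\alpha,1)$. Then

$$b'-\theta_k\mathbf Q'\begin{pmatrix}\eta_k\\1\end{pmatrix}=\begin{pmatrix}C(1-\theta_k)x_k\\\rho(1-\theta_k)-C\theta_k\langle b,\eta_k\rangle\end{pmatrix}.$$

For large $\rho$, the matrix $\mathbf Q'$ is positive definite and the last entry is positive. By (4), this vector solves the new LASSO at parameter $\theta_k$. The threshold of this LASSO is $\|\mathbf Q'^{-1}b'\|_\infty=1$.

Finally, append to the design a separate $1\times1$ block $\omega$, with datum $1/(\alpha\omega)$. At $\lambda_2=\omega^2\theta_k/(1-\theta_k)$, this block contributes $\theta_k/\alpha>1$ to the maximum defining $\lambda_{1,\max}$. The contribution of the first block tends to $1$ as $\omega\to\infty$. For large $\omega$, the rule therefore selects $\lambda_1=\theta_k$, while $1/\lambda_2\to0$. By continuity in (4), all nonzero signs of the $x_k$ persist. ∎

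## 6 Conclusion

With the sparsity parameter fixed, the certificates of a grid-based composite problem move outward, and every outward sequence occurs once auxiliary atoms are allowed. This yields the sharp law $\pi^{-2}N\log^2N$ for sign changes and a sharp dimension-free bound on the atoms that are ever selected. Both counts are small even though the number of supports can be exponential.

The extremal examples need very wide tuning ranges, and Theorem 1 shows that this is unavoidable. The exact worst case for a prescribed convolution operator and Gaussian kernel remains open.

## Appendix A. Proof of Theorem 2

Let $t_k=(2+\Gamma/\gamma)^{-k}$. For $j\ne k$, set

$$c_{jk}=t_k\langle z_k,z_j-z_k\rangle_{\mathbf K}+\gamma(t_j-t_k).$$

If $j>k$, then $c_{jk}\ge\gamma t_j$. If $j<k$, then $\gamma t_j\ge(2\gamma+\Gamma)t_k$, so $c_{jk}\ge\gamma t_k$. Hence $\varepsilon=\frac12\min c_{jk}$ is positive.

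**Auxiliary atoms.** Let $a=(a_{jk})_{j\ne k}$ belong to the box $\prod_{j\ne k}[0,c_{jk}]$, and put $a_{kk}=0$. Let $\bar z_k$ be obtained from $z_k$ by setting to zero the entries of modulus less than one. Let $(f_k)$ be the canonical basis of $\mathbb R^n$. For $\delta>0$, define

$$\eta_j=\big(z_j,\ (1-\delta a_{jk})_{1\le k\le n}\big),\qquad s_k=(\delta\bar z_k,\ f_k/\delta),\qquad g_k=s_k+t_k(\mathbf K\oplus\mathbf I_n)\eta_k.$$

For small $\delta$, we have $\eta_k\in\partial\|\cdot\|_1(s_k)$. For $j\ne k$, direct expansion gives

$$\langle g_k,\eta_j-\eta_k\rangle=-a_{jk}+c_{jk}+\gamma(t_k-t_j)+\rho_{jk}(a),$$

where $\rho_{jk}$ is continuous and is $O(\delta)$ uniformly on the box.

Fix $\delta$ so small that $|\rho_{jk}|\le\varepsilon$. The map $a\mapsto(c_{jk}-\varepsilon+\rho_{jk}(a))_{j\ne k}$ then sends the box into itself, so it has a fixed point by Brouwer's theorem. At that point,

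$$\langle g_k,\eta_j-\eta_k\rangle=\gamma(t_k-t_j)+\varepsilon\,1_{j\ne k}\qquad\text{for all }j,k. \tag{8}$$

**The operator.** Let $\mathbf U$ and $\mathbf V$ have columns $\eta_k-\eta_n$ and $g_n-g_k$ respectively, for $k<n$. By (8),

$$(\mathbf U^T\mathbf V)_{jk}=\langle g_n,\eta_j-\eta_n\rangle-\langle g_k,\eta_j-\eta_k\rangle+\langle g_k,\eta_n-\eta_k\rangle=\varepsilon(1+1_{j=k}).$$

This matrix is symmetric positive definite. As in multi-secant quasi-Newton updates [14], put

$$\mathbf Q=\mathbf V(\mathbf U^T\mathbf V)^{-1}\mathbf V^T+\mathbf P,$$

where $\mathbf P$ is the orthogonal projector onto the orthogonal complement of the range of $\mathbf U$. If $x^T\mathbf Qx=0$, then $x=\mathbf U\xi$ and $\mathbf V^T\mathbf U\xi=0$, so $x=0$. Thus $\mathbf Q$ is positive definite.

Since $\mathbf Q\mathbf U=\mathbf V$, the vector $b=g_k+\mathbf Q\eta_k$ does not depend on $k$. Therefore $(s_k,\eta_k)$ satisfies (4) with $\lambda_1=1$ and $t=t_k$. ∎

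## Appendix B. Proof of the Bounds in Theorem 3

We parametrize the range by $\tau=\log(\lambda_2/\lambda_2^-)$ and write $\Delta_I$ for the increment over an interval $I$. Let $u=(u_i)$ and

$$\mathcal E(\tau)=\frac{\beta}{\lambda_1^2}\left(\|\zeta(\tau)\|_{\mathcal H}^2+\mu\|r(0)\|_2^2\right).$$

This function is continuous, nondecreasing and at most $E$. In (5), the factor on the right is $\tanh(|I|/2)$ and the weight of the residual term is at least $\mu$. Together with (6), this gives

$$\|u(0)\|_2^2\le E,\qquad\|\Delta_Iu\|_2^2\le\min(1,|I|/2)\,\Delta_I\mathcal E. \tag{9}$$

Let $n=\lceil4m\log^2m\rceil$. Cut the range into consecutive *cells* $I_1,\dots,I_n$ with $\Delta_{I_k}\mathcal E\le E/n$. Define sequences $d_i$ on $\mathbb Z$ by $d_i(k)=\Delta_{I_k}u_i$ for $1\le k\le n$, and by zero elsewhere.

### B.1 Increments inside cells

**Lemma 1.** *Consider at most $X$ pairs $(i,I)$, where each interval $I$ lies in one cell and intervals with the same index $i$ do not overlap. Then*

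$$\sum|\Delta_Iu_i|\le\frac X{2\log m}+\sqrt{XE}.$$

*Proof.* If $E\le T$, each term is at most $\sqrt{E/n}\le1/(2\log m)$.

Otherwise, $T\le n$. Partition the range into intervals $J$, using the endpoints of all cells and of all the given intervals. For $I\subset I_k$, the Cauchy–Schwarz inequality gives

$$(\Delta_Iu_i)^2\le|I_k|\sum_{J\subset I}\frac{(\Delta_Ju_i)^2}{|J|}.$$

Summing over the pairs and using (9), we get $\sum(\Delta_Iu_i)^2\le\frac12\sum_k|I_k|\,\Delta_{I_k}\mathcal E\le TE/(2n)\le E$. A second application of Cauchy–Schwarz concludes. ∎

### B.2 Two dual quadratic forms

Let $w(\omega)=(2-2\cos\omega+n^{-2})^{1/2}$. For finitely supported real sequences $x$, with Fourier series $\hat x$, define

$$\mathcal W(x)=\frac1{2\pi}\int_{-\pi}^\pi|\hat x|^2w,\qquad\mathcal G(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat x|^2}w=\sum_{j,k}G_{j-k}\,x(j)x(k).$$

Then $\langle x,x'\rangle^2\le\mathcal W(x)\mathcal G(x')$.

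The function $w$ is a multiple of $(1-c\cos\omega)^{1/2}$ with $0<c<1$. The binomial series show that $G_k\ge0$ for all $k$, and that the Fourier coefficients $w_k$ of $w$ are nonpositive for $k\ne0$. Splitting $1=\cos\theta+(1-\cos\theta)$ in the numerator below, we also obtain

$$G_0=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{4\sin^2\theta+n^{-2}}}\le\frac{\operatorname{arsinh}(2n)+\log2}\pi\le\frac{\log(10n)}\pi. \tag{10}$$

**Lemma 2.**

1. *We have $\sum_i\mathcal G(d_i)\le G_0E$.*
2. *If $\chi$ is the indicator of a union of $q$ disjoint integer intervals in $\{1,\dots,n\}$, then $\mathcal W(\chi)\le q(2G_0+1)$.*
3. *For $0\le k\le n$, we have $\big(\sum_{j\le k}d_i(j)\big)^2\le(G_0+3)\,\mathcal G(d_i)$.*

*Proof.* For $h\ge1$, the identity $w=w^2\cdot w^{-1}$ gives

$$\alpha_h:=G_{h-1}-2G_h+G_{h+1}=n^{-2}G_h-w_h\ge0.$$

Since $G_k$ decays exponentially, summation by parts yields Pólya's decomposition $G_k=\sum_{h\ge1}\alpha_h(h-|k|)_+$. Hence

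$$\sum_i\mathcal G(d_i)=\sum_{h\ge1}\alpha_h\sum_{a\in\mathbb Z}\sum_i\Big(\sum_{a<k\le a+h}d_i(k)\Big)^2\le\sum_{h\ge1}\alpha_h\,hE=G_0E.$$

Here we applied (9) to each window, and used that each cell lies in $h$ windows. This is the first claim.

Let $\nabla x(k)=x(k)-x(k-1)$. Since $\mathcal G(x)\le n\|x\|_2^2$, we have

$$\mathcal W(x)=\mathcal G(\nabla x)+n^{-2}\mathcal G(x)\le\mathcal G(\nabla x)+\|x\|_2^2/n.$$

If $x$ is the indicator of one interval, then $\nabla x$ is a difference of two unit masses. As $G\ge0$, it follows that $\mathcal W(x)\le2G_0+1$. Cross terms between disjoint intervals are nonpositive because $w_k\le0$ for $k\ne0$. This proves the second claim.

For the third, let $x(j)=1+j/n$ for $-n\le j\le0$, let $x(j)=1$ for $1\le j\le k$, and let $x$ vanish elsewhere. Then $\langle x,d_i\rangle=\sum_{j\le k}d_i(j)$ and $\|x\|_2^2\le2n$. Moreover, $\nabla x$ is the uniform probability vector on $n$ sites minus a unit mass, so $\mathcal G(\nabla x)\le1+G_0$. Hence $\mathcal W(x)\le G_0+3$. ∎

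### B.3 Counting

**Passages.** Select finitely many passages, and suppose that $U$ of them go upward, $U_i$ of these for index $i$. Each upward passage is an interval on which $u_i$ increases by at least $2$. It consists of complete cells and at most two pieces of cells.

Let $\chi_i$ be the indicator of the complete cells used by index $i$. By Lemma 2 and Cauchy–Schwarz,

$$\sum_i\langle\chi_i,d_i\rangle\le\sum_i\sqrt{U_i(2G_0+1)\,\mathcal G(d_i)}\le(G_0+1)\sqrt{2UE}.$$

We add the pieces using Lemma 1. With $X=2U$, this gives

$$X\le(G_0+4)\sqrt{XE}+\frac X{2\log m}. \tag{11}$$

Consequently $X\le E(1+1/\log m)^2(G_0+4)^2$. By (10), this is at most $E\Lambda^2$ for a suitable absolute constant $C_0$. So there are at most $E\Lambda^2/2$ upward passages. The same holds for downward passages, which proves the first statement.

**Selected indices.** Suppose that $X$ indices have a time at which $|u_i|\ge1$. Write each of these values as $u_i(0)$, plus a sum over initial cells, plus the increment over one piece of a cell.

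Now sum absolute values over the $X$ indices. By (9), the first terms contribute at most $\sqrt{XE}$. By Lemma 2, the second terms contribute at most $\sqrt{X(G_0+3)G_0E}$. Lemma 1 bounds the third terms. So (11) holds again, and $X\le E\Lambda^2$. ∎

## Appendix C. Proof of Theorem 1 and Sharpness of Theorem 3

### C.1 Upper bound

For a grid-based problem and the canonical basis, (6) holds with $\beta=1$ and $\mu=0$, because $\mathbf K\succeq\mathbf I$. By (3), we have $\|\zeta\|_{\mathcal H}^2/\lambda_1^2=\|\eta\|_{\mathbf K}^2\le\kappa N$, and every sign change is a passage. We apply Theorem 3 with $E=\kappa N$. Since $\nu\le m\le3+\kappa\nu$, we have $\Lambda\sim\pi^{-1}\log\nu$.

### C.2 An outward sequence with many peaks

The construction uses two groups of coordinates. The first group visits $\pm1$ through logarithmic peaks. The second grows slowly and keeps the sequence outward.

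Fix integers $W,q\ge2$ and $a,D\ge1$, and set

$$B=2q^2W,\qquad n=aB,\qquad\sigma=\frac{2\pi^2D}{\log^2W},\qquad E_0=(1+1/q)^2\sigma n.$$

**The peaks.** Define

$$\varphi(s)=\min\Big\{1,\frac{\log_+(W/|s|)}{\log W}\Big\},\qquad\Psi(s)=\sum_{j\in\mathbb Z}(-1)^j\varphi(s-jB),\qquad\psi(x)=\int_{x-1/2}^{x+1/2}\Psi.$$

The function $\psi$ is $2B$-periodic, with $|\psi|\le1$ and $\psi(jB)=(-1)^j$.

Up to sign, the Hilbert transform of the indicator of $[-h,0]$ is $\pi^{-1}(\log|s+h|-\log|s|)$. This transform is an isometry of $L^2(\mathbb R)$, and $\varphi$ is a $(1/\log W)$-Lipschitz function of $\log|s|$. This gives the first bound below, and the second follows by direct integration:

$$\int_{\mathbb R}\big(\varphi(s+h)-\varphi(s)\big)^2ds\le\frac{\pi^2h}{\log^2W},\qquad\int_{\mathbb R}\varphi^2\le\frac{4W}{\log^2W}.$$

For $0\le h\le2W$, the increments of different peaks have disjoint supports. The integral of $(\Psi(s+h)-\Psi(s))^2$ over one period is then at most $2\pi^2h/\log^2W$. For every $h$, it is at most $4\int_0^{2B}\Psi^2\le32W/\log^2W$.

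Let $v_k\in[-1,1]^{2BD}$ consist of $D$ copies of $(\psi(x+k))_{x=0,\dots,2B-1}$. Its norm does not depend on $k$. By Jensen's inequality and $32\le4\pi^2$,

$$\|v_k\|_2^2\le\sigma W,\qquad\|v_j-v_k\|_2^2\le\sigma\min(|j-k|,2W). \tag{12}$$

As $k$ runs from $1$ to $n$, each $x+k$ meets $a$ consecutive multiples of $B$. So each coordinate has $a$ peaks, with values alternating between $1$ and $-1$. The total number of peaks is

$$\Pi=2BDa=(1+1/q)^{-2}\,\frac{E_0\log^2W}{\pi^2}. \tag{13}$$

**The growing coordinates.** Define $c_k>0$ by $c_k^2=(1+1/q)\,\sigma\,(k+2qW)$, so that $c_n^2\le E_0$. Let $N'=\lceil E_0/\kappa\rceil$. Append to $v_k$ a block of $N'$ coordinates equal to $c_k/\sqrt{\kappa N'}\le1$, and call the result $z_k$.

With $\mathbf K=\mathbf I_{2BD}\oplus\kappa\mathbf I_{N'}$, we have

$$\langle z_k,z_j-z_k\rangle_{\mathbf K}=c_k(c_j-c_k)-\tfrac12\|v_j-v_k\|_2^2. \tag{14}$$

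Let $j>k$ and $h=\min(j-k,2W)$. Then $c_{k+h}/c_k\le1+1/(2q)$, and therefore

$$c_k(c_j-c_k)\ge\frac{c_k\,(c_{k+h}^2-c_k^2)}{c_k+c_{k+h}}\ge\frac{\sigma h}2\cdot\frac{1+1/q}{1+1/(4q)}\ge\frac{\sigma h}2+\frac\sigma{4q}.$$

By (12), the sequence is outward with $\gamma=\sigma/(4q)$. For $j<k$, the quantity (14) is at least $-c_n^2-\sigma W\ge-3\sigma n$. We may thus take $\Gamma=3\sigma n$.

**The problem.** Theorem 2 provides a problem with $2BD+N'+n$ atoms, on a range of logarithmic length at most $n\log(13qn)$. Every peak gives a nonzero coefficient of the corresponding sign. At the top of the range, the squared kernel norm of the certificate is at most

$$\sigma W+E_0+n\le(1+1/q)E_0+n. \tag{15}$$

### C.3 Choice of the parameters

We treat both lower bounds together, with $q=\lceil\log\nu\rceil$.

- For Theorem 1, take $E=\kappa N$, $\nu=\min(N,T)$ and $a=\lceil\kappa q^3\rceil$.
- For the second bound of Theorem 3, take $\kappa=1$, $\nu=\min(E,T)$ and $a=1$.

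Let $W=\lfloor\nu/(2aq^4)\rfloor$. Then $\log W\sim\log\nu$ and $n\le\nu/q^2$. For large $\nu$, it follows that $n\log(13qn)\le\nu\le T$, so the range is admissible.

Let $D$ be the largest integer for which $E_0\le(1-3/q)E$. One unit of $D$ contributes $O(n)=o(E)$ to $E_0$, so $E_0\sim E$. By (13),

$$\Pi\sim\pi^{-2}E\log^2\nu.$$

In the first case, we have $2BD=\Pi/a\le N/q$, $N'\le(1-3/q)N+1$ and $n\le N/q^2$. The problem thus has at most $N$ atoms, and we complete it with zero columns. It has at least $(1-1/a)\Pi\sim\Pi$ sign changes. This proves Theorem 1. Taking $\kappa=1$ and $N=\lfloor E\rfloor$ also shows that the first bound of Theorem 3 is sharp.

In the second case, (15) is at most $E$, so (7) holds. The $2BD=\Pi$ atoms of the first group are all selected somewhere in the range. Hence the second bound of Theorem 3 is sharp. ∎

## Appendix D. Proof of Theorem 4

### D.1 Upper bound

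Let $\delta=N-\|\eta\|_2^2\ge0$. By (5), any two certificates satisfy $\|\eta-\eta'\|_2^2\le|\delta-\delta'|$. For an integer $k\ge0$, let *block* $k$ be the set of parameters for which $k\le\delta<k+1$. No atom takes both signs within a block, so a block has at most $2^N$ patterns.

We improve this bound for large $k$. At a parameter in block $k$, put $x_i=1-|\eta_i|$ and $N_j=\#\{i:x_i>2^{-j}\}$. Then

$$\sum_{j\ge1}2^{-j}N_j\ge\sum_ix_i\ge\frac\delta2\ge\frac k2=\sum_{j\ge1}2^{-j}\Big(\frac k2-6+3j\Big).$$

So $N_j\ge k/2-6+3j$ for some $j$.

For this $j$, divide $[k,k+1)$ into $4^j$ equal half-open intervals, which divides the block into sub-blocks. Within the sub-block containing our parameter, the certificate moves by less than $2^{-j}$. The $N_j$ atoms counted above therefore stay inactive, and this sub-block has at most $2^{N-N_j}$ patterns.

Such sub-blocks cover block $k$, and there are at most $4^j$ of them for each $j$. Block $k$ thus has at most

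$$\sum_{j\ge1}4^j\,2^{N+6-k/2-3j}=2^{N+6-k/2}$$

patterns. We conclude with $\sum_{k\ge0}\min(1,2^{6-k/2})<16$.

### D.2 Lower bound

We use a folding construction in the spirit of [2, 3], working with (4) and $\lambda_1=1$. We prove by induction that, for $N$ atoms, there are a problem, an affine function $\ell$ of the certificate, and $2^{N-1}$ compact intervals of values $t>0$ such that:

- the sign pattern is constant on each interval and differs between intervals;
- inactive atoms satisfy $|\eta_i|<1$ on each interval;
- $\ell$ takes a value above $1$ and a value below $-1$ on each interval.

For $N=1$, take $\mathbf Q=b=1$ and $t\in[1,2]$. Then $\eta=1/(1+t)$, and a suitable $\ell$ exists.

For the induction step, choose $C$ such that $t/C\le1/100$ on all the intervals, and write $C\ell(\eta)=b_0-\langle c,\eta\rangle$. For large $\rho$, consider

$$\mathbf Q'=\begin{pmatrix}\mathbf Q&c\\c^T&\rho\end{pmatrix}\succ0,\qquad b'=\begin{pmatrix}b+c\\b_0+\rho\end{pmatrix}.$$

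Write the new certificate as $(\eta,1-x/\rho)$ and the new foreground as $(s,s_*)$. Equation (4) reads

$$s=b+cx/\rho-(\mathbf Q+t\mathbf I)\eta,\qquad s_*=C\ell(\eta)-t+x(1+t/\rho).$$

Since $\eta$ and $t$ are bounded, the last coordinate of the certificate cannot equal $-1$ for large $\rho$. Therefore

$$s_*=(C\ell(\eta)-t)_+,\qquad x=\frac{(t-C\ell(\eta))_+}{1+t/\rho}.$$

In particular, $x$ stays bounded. As $\rho\to\infty$, the pair $(s,\eta)$ converges to the old solution uniformly on the intervals, so the old sign patterns persist.

Each old interval contains a compact subinterval on which $\ell$, evaluated on the old solution, has range $[1/10,1]$. It contains another on which the range is $[-1,-1/10]$. For large $\rho$, we have $s_*>0$ on the first, and $s_*=0<x$ on the second.

Finally, $\ell'=3(\ell+2x/C)-3/2$ is an affine function of the new certificate. Its limit is within $6/100$ of $3|\ell|-3/2$. For large $\rho$, it therefore exceeds $1$ and falls below $-1$ on both subintervals. The number of intervals has doubled, which completes the induction. ∎
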